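# Sharp Error Estimates for Penalized Chromaticity Models in Image Colorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the colorization models of Kang and March, the constraint that chromaticity lies on the unit sphere is replaced by a quadratic penalty with weight $\alpha$. Penalized minimizers are known to converge along subsequences. We determine the rate of the penalty error. For the Total Variation (TV) model on a square or cube, with arbitrary measurable data and fitting weight $\lambda\le\alpha$, the error in the minimum value is $O(\lambda^{3/2}\alpha^{-1/2})$, and the $L^2$ violation of the constraint is $O((\lambda/\alpha)^{3/4})$. For every $\lambda$ above an absolute constant, both orders are attained by piecewise smooth data. For the planar weighted harmonic map model with a Lipschitz weight, the error in the minimum value is $O(\alpha^{-1})$, and we identify its coefficient.

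## 1 Introduction

This paper concerns the accuracy of the penalty method in variational colorization, where color known on part of an image has to be extended to the whole image. Models in RGB variables are analyzed in [8, 9]. In [12], Kang and March work instead with the chromaticity $C=f/|f|$ of a color image $f$. They introduce a TV model and a weighted harmonic map model, and in both they replace the constraint $|C|=1$ by the term $\alpha\int(1-|C|)^2dx$. Their Propositions 1 and 2 show that, as $\alpha\to\infty$, a subsequence of penalized minimizers converges in $L^p$, $p<\infty$, to a constrained minimizer. The proofs use compactness and give no error estimate.

In [7], the authors study the relaxation of a related chromaticity and brightness model. In [3], a convex relaxation of discrete anisotropic TV is proposed for sphere valued data, and it is proved to be exact for binary signals. For the Dirichlet energy, a penalty error of order $\alpha^{-1}$ in the absence of vortices goes back to Bethuel, Brezis and Hélein [4]; see [6] for uniform convergence with general targets. That analysis relies on elliptic regularity, whereas TV minimizers have jumps. We know of no earlier rate for the penalized TV model.

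Our main result is the optimal worst-case rate for this model on the unit cube of any dimension $n\ge2$. For $\alpha\ge\lambda\ge\lambda_0$, where $\lambda_0$ is an absolute constant,

$$\sup_{\text{data}}\big(\text{constrained minimum}-\text{penalized minimum}\big)\asymp\lambda^{3/2}\alpha^{-1/2}.$$

The upper bound holds whenever $\alpha\ge\lambda>0$. It also bounds the excess energy of a sphere valued field obtained by thresholding and normalizing any penalized minimizer. The lower bound shows that the classical order $\alpha^{-1}$ fails for TV, because of a boundary layer along color edges.

The upper bound comes from inner variations (used for TV denoising in [5], for instance) and an inequality of compensated integrability type. Such inequalities were introduced by Serre [13]. The divergence-free case of the quadratic inequality we need is due to Guerra, Raiţă and Schrecker [10, Theorem F, $k=2$]. They also show that, for $n>2$, it has no analogue under a mere $L^1$ bound on the divergence. We use the fact that here the divergence is dominated by the tensor itself. The lower bound is based on a calibration, in the spirit of [1].

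Section 2 contains the upper and lower bounds for TV colorization. Section 3 treats the weighted harmonic map model by adapting the methods of [4] and [11].

## 2 Penalty error in Total Variation colorization

Let $n,m\ge2$ and $\Omega=\,]0,1[^n$. The setting of [12] is $n=2$, $m=3$. Vectors and matrices carry the Euclidean norm. We use the following facts on a bounded function $u\in BV(\Omega;\mathbb R^m)$, together with the coarea formula; see [2, Theorems 3.40, 3.78, 3.84, 3.96].

* At $\mathcal H^{n-1}$-a.e. point, hence $|Du|$-a.e., $u$ has approximate limits $u^\pm$ on two complementary half-balls. Outside the jump set they have a common value $\tilde u$.
* If $P$ is $C^1$, the diffuse part of $DP(u)$ is $\nabla P(\tilde u)$ times that of $Du$, and the one-sided limits of $P(u)$ are $P(u^\pm)$.
* Let $\Sigma$ have finite perimeter, and let $v$ equal $u$ on $\Sigma$ and a constant $e$ elsewhere. Then $|Dv|(\Omega)=|Du|(\Sigma^1)+\int_{\Omega\cap\partial^*\Sigma}|u_\Sigma-e|\,d\mathcal H^{n-1}$. Here $\Sigma^1$ is the set of points of density one, and $u_\Sigma$ is the inner trace.

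The data are a measurable inpainting domain $D\subset\Omega$ and a measurable chromaticity $C_o:D^c\to S^{m-1}$, where $D^c=\Omega\setminus D$. For $\lambda,\alpha>0$, set

$$E(C)=\int_\Omega|DC|+\lambda\int_{D^c}|C-C_o|^2dx,\qquad E_\alpha(C)=E(C)+\alpha\int_\Omega(1-|C|)^2dx.$$

The two problems are

$$(\mathcal P)\qquad \mu=\min\{E(C):C\in BV(\Omega;S^{m-1})\},$$

$$(\mathcal P_\alpha)\qquad \mu_\alpha=\min\{E_\alpha(C):C\in BV(\Omega;\mathbb R^m),\ |C|\le1\text{ a.e.}\}.$$

Both minima are attained by the direct method. Averaging the energies of two opposite constant unit fields gives $0\le\mu_\alpha\le\mu\le2\lambda$.

### 2.1 Rate of convergence for TV colorization with penalty term

We begin with an inequality on the torus $\mathbb T=(\mathbb R/2\mathbb Z)^n$.

**Lemma 1** *Let $M$ be a smooth field of symmetric positive semidefinite $n\times n$ matrices on $\mathbb T$, and let $W\ge0$ be smooth. Set $a=\operatorname{tr}M$ and $p=a+W$. Assume that, for some $\Lambda>0$ and all smooth vector fields $X$,*

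$$\Big|\int_{\mathbb T}(p\operatorname{div}X-M:\nabla X)\Big|\le\Lambda\int_{\mathbb T}a|X|.\tag{1}$$

*If $U$ solves $-\Delta U+\Lambda^2U=p$, then $\int_{\mathbb T}aW\le\Lambda^2\int_{\mathbb T}Up$.*

**Proof.** Set $N=M+\nabla^2U$ and $J=\int(p\Delta U-M:\nabla^2U)$. Expand $|N|^2$, using $\int|\nabla^2U|^2=\int(\Delta U)^2$ and $p+\Delta U=\Lambda^2U$. This gives

$$\int(p^2-|M|^2)=\Lambda^4\int U^2-2J-\int|N|^2.\tag{2}$$

Let $q=(|\nabla U|^2+\delta^2)^{1/2}$. Since $M\ge0$, we have $\nabla^2U\le N$, so that

$$-\int q\,\Delta U=\int\frac{\nabla^2U\nabla U\cdot\nabla U}{q}\le\int|N||\nabla U|.$$

We let $\delta\to0$ and apply (1) with $X=\nabla U$:

$$|J|\le\Lambda\int p|\nabla U|\le\Lambda^3\int U|\nabla U|+\Lambda\int|N||\nabla U|.$$

Insert this in (2) and use $2\Lambda|N||\nabla U|-|N|^2\le\Lambda^2|\nabla U|^2$. We obtain

$$\int(p^2-|M|^2)\le\Lambda^2\int(\Lambda U+|\nabla U|)^2\le2\Lambda^2\int(\Lambda^2U^2+|\nabla U|^2)=2\Lambda^2\int Up.$$

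Finally, $|M|\le a$ implies $p^2-|M|^2\ge2aW$. $\square$

**Theorem 1** *Let $\lambda,\alpha>0$, and set $t=(2+4\sqrt{\pi n})\lambda/\alpha$. Let $C_\alpha$ be any solution of $(\mathcal P_\alpha)$ and let $e\in S^{m-1}$. There exists $s\in\,]1/4,1/2[$ such that the field*

$$\widehat C_\alpha=\begin{cases}C_\alpha/|C_\alpha|&\text{where }|C_\alpha|>s,\\ e&\text{elsewhere}\end{cases}$$

*belongs to $BV(\Omega;S^{m-1})$ and satisfies*

$$\mu_\alpha\le\mu\le E(\widehat C_\alpha)\le(1+\sqrt t+69\,t)\,\mu_\alpha.\tag{3}$$

*If $\alpha\ge\lambda$, then, with $K_n$ depending only on $n$,*

$$\mu-\mu_\alpha\le E(\widehat C_\alpha)-\mu_\alpha\le K_n\lambda^{3/2}\alpha^{-1/2},\tag{4}$$

$$\|\widehat C_\alpha-C_\alpha\|_{L^2(\Omega)}\le3\,\|1-|C_\alpha|\|_{L^2(\Omega)}\le K_n(\lambda/\alpha)^{3/4}.\tag{5}$$

**Proof.** Write $u=C_\alpha$, $\rho=1-|u|$ and $W=\alpha\rho^2$. Extend $u$ and the data by even reflection across the hyperplanes $x_i\in\mathbb Z$, and call the open unit cubes between them cells. The measure $Du$ does not charge these hyperplanes. Any competitor has energy at least $\mu_\alpha$ in each cell, so $u$ minimizes the corresponding functional on $\mathbb T$.

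Write $Du=Z|Du|$ with $|Z|=1$, and define the measures

$$a=|Du|,\qquad M=Z^TZ\,a,\qquad p=a+W\,dx.$$

Then $M\ge0$, $\operatorname{tr}M=a$ and $p(\mathbb T)\le2^n\mu_\alpha$.

*Step 1: Inner variations.*

Let $\Phi_\tau$ be the flow of a smooth vector field $X$ on $\mathbb T$, and let $u_\tau=u\circ\Phi_\tau^{-1}$. By a change of variables, the sum of the total variation and the penalty of $u_\tau$ is

$$\int|Z(\nabla\Phi_\tau)^{-1}|\det\nabla\Phi_\tau\,da+\int W\det\nabla\Phi_\tau\,dx.$$

Its derivative at $\tau=0$ is $\int\operatorname{div}X\,dp-\int\nabla X:dM$. Moreover,

$$\|u_\tau-u\|_{L^1}\le|\tau|\int|X|\,da+K_X\tau^2a(\mathbb T)\qquad(|\tau|\le1).$$

For smooth $u$ this follows from $\partial_\tau u_\tau=-(\nabla u_\tau)X$, and the general case follows by mollification.

The function $\xi\mapsto|\xi-C_o|^2$ is $4$-Lipschitz on the unit ball. Hence the fitting term changes by at most $4\lambda\|u_\tau-u\|_{L^1}$. Minimality, used for both signs of $\tau$, shows that the measures $a,M,p$ satisfy (1) with $\Lambda=4\lambda$.

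*Step 2: A bound on the potential of $p$.*

Let $B_r\subset\mathbb R^n$ be any ball of radius $r$. In each cell, compare $u$ with the two fields equal to $\pm e$ in $B_r$ and to $u$ outside. For $|\xi|\le1$,

$$\tfrac12(|\xi-e|+|\xi+e|)\le\sqrt2,\qquad\tfrac12(|C_o-e|^2+|C_o+e|^2)=2.$$

Averaging the two comparisons and summing over the cells gives

$$p(B_r)\le\sqrt2\,\mathcal H^{n-1}(\partial B_r)+2\lambda|B_r|.$$

Let $G=\int_0^\infty e^{-\Lambda^2\tau}H_\tau\,d\tau$ be the fundamental solution of $-\Delta+\Lambda^2$ on $\mathbb R^n$, where $H_\tau$ is the heat kernel. It is radially decreasing, and $\|G\|_{L^1}=\Lambda^{-2}$. Since $\|\nabla H_\tau\|_{L^1}\le\sqrt{n/(2\tau)}$, we have $\|\nabla G\|_{L^1}\le\sqrt{\pi n/2}\,/\Lambda$. Thus, for every $x$,

$$G*p(x)=\int_0^\infty|G'(r)|\,p(B_r(x))\,dr\le\sqrt2\,\|\nabla G\|_{L^1}+2\lambda\|G\|_{L^1}\le\frac{\sqrt{\pi n}+1/2}{\Lambda}.\tag{6}$$

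*Step 3: The constraint violation measured against $|Du|$.*

Let $\eta_\varepsilon$ be a radial mollifier, and denote convolution with it by a subscript $\varepsilon$. Since $|X_\varepsilon|\le|X|_\varepsilon$, the fields $a_\varepsilon,M_\varepsilon,p_\varepsilon$ satisfy (1). The function $U=G*p_\varepsilon$ obeys the bound (6). Lemma 1 therefore yields

$$\int_{\mathbb T}W*\eta_\varepsilon*\eta_\varepsilon\,d|Du|=\int_{\mathbb T}a_\varepsilon W_\varepsilon\,dx\le(2+4\sqrt{\pi n})\lambda\,2^n\mu_\alpha.$$

Define $R\ge0$ by $R^2=\frac12\big[(1-|u^+|)^2+(1-|u^-|)^2\big]$. The kernel $\eta_\varepsilon*\eta_\varepsilon$ is radial, so the first integrand converges to $\alpha R^2$ at $|Du|$-a.e. point. By dominated convergence and symmetry,

$$\int_\Omega R^2\,d|Du|\le t\mu_\alpha.\tag{7}$$

*Step 4: Normalization.*

Let $\Sigma_s=\{x\in\Omega:|u|>s\}$ for $1/4<s<1/2$. At a point where $R^2<1/8$, both $|u^\pm|$ exceed $1/2$, so $\Sigma_s$ has density one. Hence $\Omega\cap\partial^*\Sigma_s\subset\{R^2\ge1/8\}$ up to an $\mathcal H^{n-1}$-null set. The coarea formula for $|u|$ and (7) give

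$$\int_{1/4}^{1/2}\operatorname{Per}(\Sigma_s;\Omega)\,ds\le|Du|\big(\Omega\cap\{R^2\ge1/8\}\big)\le8t\mu_\alpha.$$

Choose $s$ with $\operatorname{Per}(\Sigma_s;\Omega)\le32t\mu_\alpha$.

Let $P$ be a $C^1$ map with $P(\xi)=\xi/|\xi|$ for $|\xi|\ge1/4$. In that region,

$$|\xi-\xi'|^2=(|\xi|-|\xi'|)^2+|\xi||\xi'|\,|P(\xi)-P(\xi')|^2.$$

On $\Sigma_s^1$ we have $|u^\pm|\ge s$. Also $1/r\le1+(1-r)+4(1-r)^2$ for $1/4\le r\le1$. The chain rule then shows that, on $\Sigma_s^1$,

$$|DP(u)|\le\frac{|Du|}{\sqrt{|u^+||u^-|}}\le\frac12\Big(\frac1{|u^+|}+\frac1{|u^-|}\Big)|Du|\le(1+R+4R^2)|Du|.$$

The boundary of $\Sigma_s$ contributes at most $2\operatorname{Per}(\Sigma_s;\Omega)$ to the variation of $\widehat C_\alpha$. By (7) and the Cauchy–Schwarz inequality,

$$\int_\Omega|D\widehat C_\alpha|\le\int_\Omega|Du|+(\sqrt t+68t)\mu_\alpha.$$

Next, $|\widehat C_\alpha-u|=\rho$ on $\Sigma_s$, while $|\widehat C_\alpha-u|\le3/2\le3\rho$ elsewhere. The triangle and Cauchy–Schwarz inequalities give

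$$\lambda\int_{D^c}|\widehat C_\alpha-C_o|^2\le\Big(1+\frac{9\lambda}\alpha\Big)\Big(\lambda\int_{D^c}|u-C_o|^2+\alpha\int_\Omega\rho^2\Big).$$

Since $9\lambda/\alpha\le t$, adding the last two estimates proves (3). Estimate (4) follows from $\mu_\alpha\le2\lambda$.

*Step 5: The constraint violation in $L^2$.*

Testing $(\mathcal P_{\alpha/2})$ with $u$ gives

$$\frac\alpha2\int_\Omega\rho^2\le\mu_\alpha-\mu_{\alpha/2}\le\mu-\mu_{\alpha/2}.$$

Applying (3) with $\alpha/2$ in place of $\alpha$ proves (5). $\square$

Theorem 1 contains the convergence statement of [12, Proposition 1]. Indeed, $\widehat C_\alpha$ is a minimizing family for $(\mathcal P)$, and $C_\alpha-\widehat C_\alpha\to0$ in every $L^p$, $p<\infty$.

### 2.2 Optimality of the rates for TV colorization

**Theorem 2** *There are an absolute constant $\lambda_0$ and a constant $c_n>0$ with the following property. For every $\lambda\ge\lambda_0$ there exist $D$, with $0<|D|<1$, and a piecewise smooth $C_o$ such that, for all $\alpha\ge\lambda$ and all solutions $C_\alpha$ of $(\mathcal P_\alpha)$,*

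$$\mu-\mu_\alpha\ge c_n\lambda^{3/2}\alpha^{-1/2},\qquad\|1-|C_\alpha|\|_{L^2(\Omega)}\ge c_n(\lambda/\alpha)^{3/4}.\tag{8}$$

*For $m=3$, all three components of $C_o$ can be taken positive.*

**Proof.** In Steps 1–3 we take $n=m=2$, use coordinates $(x,y)$, and identify $\mathbb R^2$ with $\mathbb C$.

*Step 1: A calibrated field whose color varies along an edge.*

Let $I=\,]0.49,0.51[$. Fix a smooth function $h:[0,1]\to[\pi/4,\pi/3]$ with $h'>0$ on $I$ and $h'=0$ elsewhere. Fix a smooth $\beta:[0,1]\to[\pi/8,\pi/2]$ with $\beta=h/2$ on $I$ and $\beta=\pi/2$ outside $]0.45,0.55[$. Set

$$\gamma(y)=\frac12-\int_{1/2}^y\cot\beta,\qquad\Gamma=\{x=\gamma(y)\},\qquad\Omega^+=\Omega\cap\{x>\gamma(y)\}.$$

Then $|\gamma-1/2|<1/8$, and the unit normal to $\Gamma$ pointing into $\Omega^+$ is $\nu=(\sin\beta,\cos\beta)=ie^{-i\beta}$. Define $u=e^{ih(y)}$ in $\Omega^+$ and $u=1$ elsewhere. Its jump on $\Gamma$ is

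$$u^+-u^-=j\,ie^{ih/2},\qquad j=2\sin(h/2)\ge2\sin(\pi/8).$$

Let $O(y)$ be the rotation by the angle $\beta+h/2$. Fix $\chi\in C_c^\infty(]0,1[;[0,1])$ with $\chi=1$ on $[1/4,3/4]$, and put

$$A(x,y)=O(y)\operatorname{diag}(\chi(x),\chi(y)),\qquad b=\partial_xA_1+\partial_yA_2,$$

where $A_1,A_2$ are the columns of $A$.

For $v\in BV(\Omega;S^1)$, the density $dDv/d|Dv|$ has rank one. This is clear on the jump set. For the diffuse part, the chain rule applied to $|v|^2=1$ shows that its range is orthogonal to $\tilde v$. Now $A$ has operator norm at most one and zero normal trace on $\partial\Omega$, so

$$\int_\Omega|Dv|\ge\int_\Omega A:Dv=-\int_\Omega b\cdot v.\tag{9}$$

Equality holds for $v=u$. Indeed, on $\Gamma$ we have $\chi(x)=1$, and either $\chi(y)=1$ or $\nu=(1,0)$. Hence $A\nu=O\nu=ie^{ih/2}$, which is the direction of the jump. Where $\nabla u\ne0$ we have $y\in I$, $\partial_xu=0$ and $A_2=ie^{ih}=\partial_yu/|\partial_yu|$.

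*Step 2: Data for which $u$ is a minimizer.*

Let $D=\,]1/4,3/4[\,\times\,]1/4,0.45[$. The matrix $A$ is constant on $D$, so $b=0$ there. Let $\lambda\ge\lambda_0:=\max\{1,4\|b\|_{L^\infty}\}$. Write $b=(b_1+ib_2)u$ with real $b_1,b_2$, and define on $D^c$

$$C_o=\big(\sqrt{1-\theta^2}-i\theta\big)u,\qquad\theta=\frac{b_2}{2\lambda}.$$

Since $|\theta|\le1/8<\sin(\pi/24)$, the argument of $C_o$ lies in $[-\pi/24,3\pi/8]$. Moreover, $b+2\lambda C_o$ is a positive multiple of $u$. By (9), every $v\in BV(\Omega;S^1)$ satisfies

$$E(v)\ge2\lambda|D^c|-\int_{D^c}(b+2\lambda C_o)\cdot v\ge2\lambda|D^c|-\int_{D^c}(b+2\lambda C_o)\cdot u=E(u).$$

Thus $\mu=E(u)$.

*Step 3: A boundary layer.*

Fix a nonzero $\zeta\in C_c^\infty(I;[0,1])$. For $\alpha\ge\lambda$ and $0<\varepsilon\le1$, let $\ell=\alpha^{-1/2}/4$ and

$$\psi=\varepsilon\zeta(y)\big(\ell-x+\gamma(y)\big)_+\ \text{ in }\Omega^+,\qquad\psi=0\ \text{ elsewhere}.$$

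The field $v=(1-\psi)u$ is admissible for $(\mathcal P_\alpha)$. In this step $c,K$ denote positive absolute constants.

The set $\{\psi>0\}$ has area at most $\ell$. On it, $h'\ge c$ and $|\nabla\psi|\le K\varepsilon$, so

$$|\nabla v|=\sqrt{(1-\psi)^2h'^2+|\nabla\psi|^2}\le|\nabla u|+K\varepsilon^2.$$

For unit vectors $\xi,\xi'$ we have the identity

$$|(1-\psi)\xi-\xi'|^2=(1-\psi)|\xi-\xi'|^2+\psi^2.\tag{10}$$

On $\Gamma$, where $\psi^+=\varepsilon\ell\zeta$, it gives

$$|v^+-v^-|\le j-\frac{j\psi^+}2+\frac{(\psi^+)^2}{2j}.$$

By (10) again, the fitting and penalty terms together increase by at most $(\lambda+\alpha)\int\psi^2\le2\alpha\varepsilon^2\ell^3\le\varepsilon^2\ell$. Altogether,

$$E_\alpha(v)\le\mu-c\varepsilon\ell+K\varepsilon^2\ell.$$

A small fixed $\varepsilon$ gives $\mu-\mu_\alpha\ge c\,\alpha^{-1/2}$ for all $\alpha\ge\lambda\ge\lambda_0$.

*Step 4: Dependence on $\lambda$, and other dimensions.*

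Let $k=\lfloor\lambda/\lambda_0\rfloor$. Tile the square with $k^2$ reflected copies, of side $1/k$, of the data built for the weight $\lambda/k$. Denote the minima for the untiled data by $\mu'$ and $\mu'_{\alpha/k}$. Restricting any competitor to the tiles and rescaling gives $\mu\ge k\mu'$. Tiling a penalized minimizer by reflection gives $\mu_\alpha\le k\mu'_{\alpha/k}$. Hence

$$\mu-\mu_\alpha\ge c\,k(\alpha/k)^{-1/2}.$$

Since $k\ge\lambda/(2\lambda_0)$, this is the first estimate in (8).

For $n>2$, take data independent of the additional variables. By slicing, $\mu$ is at least its planar value, while $\mu_\alpha$ is at most its planar value.

For $m>2$, embed $\mathbb R^2$ as the first two coordinates. The map $\xi\mapsto\big((|\xi|^2-\xi_2^2)^{1/2},\xi_2\big)$ is $1$-Lipschitz, sends $S^{m-1}$ into $S^1$, and fixes the values of $C_o$. So $\mu$ is unchanged, and $\mu_\alpha$ does not increase. The data lie on an arc of length $5\pi/12<\pi/2$, which a rotation of $\mathbb R^3$ moves into the open positive octant.

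*Step 5: The constraint violation.*

For $L>1$, test $(\mathcal P_{L\alpha})$ with $C_\alpha$. By Step 4 and (4),

$$(L-1)\alpha\int_\Omega(1-|C_\alpha|)^2\ge(\mu-\mu_\alpha)-(\mu-\mu_{L\alpha})\ge(c-K_nL^{-1/2})\lambda^{3/2}\alpha^{-1/2}.$$

A large $L$, depending only on $n$, gives the second estimate in (8). $\square$

For these data, the $L^2$ distance from $C_\alpha$ to every solution of $(\mathcal P)$ is therefore at least $c_n(\lambda/\alpha)^{3/4}$.

The bounds on $\mu-\mu_\alpha$ in (4) and (8) also hold for the Ginzburg–Landau penalty $\alpha\int(1-|C|^2)^2$, because the corresponding minimum lies between $\mu_\alpha$ and $\mu_{4\alpha}$.

## 3 Penalty error in weighted harmonic map colorization

Now let $n=2$, $m=3$ and $\widehat\lambda=\lambda\mathbf 1_{D^c}$. The second model of [12] is

$$F(C)=\int_\Omega\big(w|\nabla C|^2+\widehat\lambda|C-C_o|^2\big)dx,\qquad F_\alpha(C)=F(C)+\alpha\int_\Omega(1-|C|)^2dx,$$

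where $w=g(|\nabla B|)$ and $B\in C^\infty(\overline\Omega)$ is the regularized brightness. We assume that $w$ is Lipschitz and positive on $\overline\Omega$. This holds for both functions $g$ proposed in [12].

Let $(\mathcal Q)$ be the problem of minimizing $F$ on $W^{1,2}(\Omega;S^2)$. Let $(\mathcal Q_\alpha)$ be that of minimizing $F_\alpha$ among $W^{1,2}$ fields with $|C|\le1$. Denote the minima by $\mu^F$ and $\mu^F_\alpha$. For a sphere valued $v$, set

$$\sigma_v=w|\nabla v|^2+\widehat\lambda(1-v\cdot C_o)\ge0.$$

A solution $C$ of $(\mathcal Q)$ satisfies, weakly and with natural boundary conditions,

$$-\operatorname{div}(w\nabla C)+\widehat\lambda(C-C_o)=\sigma_CC.\tag{11}$$

### 3.1 First order expansion for the functional with penalty term

**Theorem 3** *The solutions $C_\alpha$ of $(\mathcal Q_\alpha)$ are bounded in $W^{2,2}$ as $\alpha\to\infty$, and*

$$\lim_{\alpha\to\infty}\alpha(\mu^F-\mu_\alpha^F)=\max\Big\{\int_\Omega\sigma_C^2\,dx:\ C\text{ solves }(\mathcal Q)\Big\}<\infty.\tag{12}$$

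*Every sequence $C_{\alpha_k}$ with $\alpha_k\to\infty$ has a subsequence converging in $W^{1,p}$, for all $p<\infty$, to a solution attaining this maximum.*

*If $|D^c|>0$ and $C_o\cdot e>0$ a.e. for some $e\in S^2$, as for RGB data, then $(\mathcal Q)$ has a unique solution $C$, and $\|C_\alpha-C\|_{W^{1,2}}=o(\alpha^{-1/2})$.*

**Proof.** *Step 1: The $W^{2,2}$ bound.*

It suffices to argue along a subsequence of an arbitrary sequence $\alpha\to\infty$. By [12, Proposition 2], we may assume that $u=C_\alpha$ converges in $L^2$ to a solution $C$ of $(\mathcal Q)$. Let $\rho=1-|u|$. From $F(u)+\alpha\int\rho^2\le F(C)$ and lower semicontinuity, we get $\alpha\int\rho^2\to0$ and $u\to C$ strongly in $W^{1,2}$.

Reflect to $\mathbb T$ as before. Projection onto the unit ball does not increase $F_\alpha$, so $u$ is an unconstrained minimizer, and $|\operatorname{div}(w\nabla u)|\le2\lambda+\alpha$. Elliptic estimates on discs of radius $\alpha^{-1/2}$ give $|\nabla u|\le K\sqrt\alpha$. Hence $\|\rho\|_{L^\infty}^4\le K\alpha\int\rho^2\to0$.

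For large $\alpha$ we may thus set $v=u/|u|$. The Euler–Lagrange equation and its scalar product with $v$ read

$$-\operatorname{div}(w\nabla u)+\widehat\lambda(u-C_o)=\alpha\rho v,$$

$$\alpha\rho-\operatorname{div}(w\nabla\rho)=w|u||\nabla v|^2+\widehat\lambda(|u|-v\cdot C_o).$$

Testing the second equation with $\rho$ gives $\alpha\|\rho\|_{L^2}\le K(1+\|\nabla u\|_{L^4}^2)$. The first equation and Ladyzhenskaya's inequality then give, for any smooth $\varphi$,

$$\|u\|_{W^{2,2}}\le K(1+\|\nabla u\|_{L^4}^2)\le K\|u-\varphi\|_{W^{1,2}}\|u\|_{W^{2,2}}+K_\varphi.$$

Choose $\varphi$ close to $C$ in $W^{1,2}$. For large $\alpha$ the first term on the right is absorbed, so $u$ is bounded in $W^{2,2}$. Consequently $u,v\to C$ in every $W^{1,p}$, $p<\infty$, and $\sigma_v\to\sigma_C$ in $L^2$.

*Step 2: The expansion.*

By (10), for any $z\in W^{1,2}(\Omega;S^2)$ and any Lipschitz $\psi$,

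$$F((1-\psi)z)=F(z)-2\int_\Omega\sigma_z\psi+\int_\Omega\big[(w|\nabla z|^2+\widehat\lambda)\psi^2+w|\nabla\psi|^2\big].$$

With $z=v$ and $\psi=\rho$, this gives

$$\mu_\alpha^F\ge\mu^F+\int_\Omega(\alpha\rho^2-2\sigma_v\rho)\ge\mu^F-\alpha^{-1}\int_\Omega\sigma_v^2.$$

Next take for $z$ any solution of $(\mathcal Q)$, and $\psi=\phi/\alpha$ with $0\le\phi\in C^\infty(\overline\Omega)$. Combining the two choices, we obtain

$$\int_\Omega(2\sigma_z\phi-\phi^2)\le\liminf\alpha(\mu^F-\mu^F_\alpha)\le\limsup\alpha(\mu^F-\mu^F_\alpha)\le\int_\Omega\sigma_C^2.$$

The supremum of the left side over $\phi$ is $\int\sigma_z^2$. Hence $C$ attains the maximum in (12), and the choice $z=C$ proves (12).

*Step 3: Data in a hemisphere.*

We use a positivity argument of the kind employed for Dirichlet data in [11]. Replacing the component $C\cdot e$ by its absolute value does not increase $F$. So there is a solution, again called $C$, with $C\cdot e\ge0$ and $\sigma_C\in L^p$ for all $p<\infty$.

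Let $\omega$ be the lowest Neumann eigenvalue of $\mathcal L=-\operatorname{div}(w\nabla\,\cdot)+\widehat\lambda-\sigma_C$, with eigenfunction $\phi_1>0$. By (11),

$$\omega\int_\Omega\phi_1\,C\cdot e=\int_\Omega\widehat\lambda\,\phi_1\,C_o\cdot e>0.$$

Thus $\omega>0$, and the quadratic form of $\mathcal L$ is coercive on $W^{1,2}$.

Let $z$ be admissible for $(\mathcal Q_\alpha)$ and put $\psi=1-|z|$. Using (11) and $2C\cdot(z-C)=|z|^2-1-|z-C|^2$, we find

$$\begin{aligned}F_\alpha(z)-\mu^F&=\langle\mathcal L(z-C),z-C\rangle+\int_\Omega\big[(\alpha+\sigma_C)\psi^2-2\sigma_C\psi\big]\\&\ge c\|z-C\|_{W^{1,2}}^2-\alpha^{-1}\int_\Omega\sigma_C^2.\end{aligned}$$

The equality, with $\psi=0$, gives uniqueness. The inequality, with $z=C_\alpha$, and (12) give the stated rate. $\square$

## 4 Conclusion

The same penalty behaves differently in the two colorization models. For planar weighted harmonic maps with a Lipschitz weight, the multiplier $\sigma_C$ is square integrable and the energy error is $O(\alpha^{-1})$. For TV colorization with $\alpha\ge\lambda$, the energy error is $O(\lambda^{3/2}\alpha^{-1/2})$ and the $L^2$ constraint violation is $O((\lambda/\alpha)^{3/4})$, for all measurable data. When $\lambda\ge\lambda_0$, an edge along which the color varies shows that neither order can be improved. We do not claim an upper rate for the distance from $C_\alpha$ to the solution set of $(\mathcal P)$.

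## References

[1] G. Alberti, G. Bouchitté, and G. Dal Maso. The calibration method for the Mumford-Shah functional and free-discontinuity problems. *Calc. Var. Partial Differential Equations*, 16:299–333, 2003.

[2] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[3] R. Beinert and J. Bresch. Denoising sphere-valued data by relaxed total variation regularization. arXiv:2404.13181, 2024.

[4] F. Bethuel, H. Brezis, and F. Hélein. Asymptotics for the minimization of a Ginzburg-Landau functional. *Calc. Var. Partial Differential Equations*, 1:123–148, 1993.

[5] A. Chambolle and M. Łasica. Inclusion and estimates for the jumps of minimizers in variational denoising. arXiv:2312.01900, 2023.

[6] A. Contreras, X. Lamy, and R. Rodiac. On the convergence of minimizers of singular perturbation functionals. arXiv:1607.07282, 2016.

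[7] R. Ferreira, I. Fonseca, and M. L. Mascarenhas. A chromaticity-brightness model for color images denoising in a Meyer's "u+v" framework. arXiv:1603.07647, 2016.

[8] I. Fonseca, G. Leoni, F. Maggi, and M. Morini. Exact reconstruction of damaged color images using a total variation model. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 27:1291–1331, 2010.

[9] M. Fornasier and R. March. Restoration of color images by vector valued BV functions and variational calculus. *SIAM J. Appl. Math.*, 68:437–460, 2007.

[10] A. Guerra, B. Raiţă, and M. Schrecker. Compensation phenomena for concentration effects via nonlinear elliptic estimates. arXiv:2112.10657, 2021.

[11] R. Ignat, L. Nguyen, V. Slastikov, and A. Zarnescu. On the uniqueness of minimisers of Ginzburg-Landau functionals. *Ann. Sci. Éc. Norm. Supér.*, 53:589–613, 2020.

[12] S. H. Kang and R. March. Variational models for image colorization via chromaticity and brightness decomposition. IMA Preprint 2138, 2006; *IEEE Trans. Image Process.*, 16, 2007.

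[13] D. Serre. Divergence-free positive symmetric tensors and fluid dynamics. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 35:1209–1234, 2018.
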